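# How Strong Must a Preference Be? Online Ensemble Learning with More Experts than Outputs

Claude

*Autonomous unpublished manuscript*

**Summary**

An online ensemble learning algorithm uses the advice of $N$ experts to predict one of $K$ outputs, and is told only whether it was right. Markov chain analysis of such algorithms has assumed one expert per output and a strong preference, meaning that some expert is right with probability $\theta>1/2$. This paper asks what that assumption provides when the experts far outnumber the outputs. For every $\theta\in[0,1]$ we determine the minimax regret, including its leading constant for large $K$ and $N$. Above one half, the costs of many outputs and of noise add instead of multiplying. Below one half, right-or-wrong feedback remains as good as seeing the correct output, to leading order, exactly until $\theta=\frac12-(1+o(1))\frac{\ln K}{16K}$. The leading term then grows as $\theta$ decreases, and stops growing at $\theta=1-1/\sqrt2$.

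**KEYWORDS:** Ensemble learning, Strong preference, Bandit feedback, Adaptiveness, Minimax regret

## 1 | INTRODUCTION

An algorithm that interacts with a person often learns only whether its own prediction was acceptable. With two possible outputs, this feedback reveals the correct one. With many outputs, an error reveals very little, and noise makes even that information unreliable.

Young, Yao and Zhang [1] analyzed three algorithms with this feedback. Each of their $K$ experts always predicts the same output, and one expert is right with probability $\theta>1/2$. For their version of Winnow, the worst-case mean time to reach that expert is $K-2+1/(2\theta-1)$. The number of outputs and the noise appear in separate terms. They remark that a strong preference is usually needed for good performance, and leave ensembles with more experts than outputs to future work.

Two questions follow. Does the separation survive when there are many experts whose advice changes over time? And is one half the point where learning becomes hard?

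**Main Contributions** Put $\kappa=K/\ln K$ and $\gamma=2\theta-1$. For large $K$, sufficiently many experts and a long horizon $T$, we show that the minimax regret is, to leading order,

$$
\begin{cases}
\max\left\{\kappa+\dfrac1{2\gamma},\ \dfrac1\gamma\right\}\ln N, & \theta>\frac12,\\[2ex]
2\sqrt{\max\left\{\frac18,\ \kappa\varphi(\theta)\right\}T\ln N}, & \theta\le\frac12,
\end{cases}
\qquad\text{where}\quad
\varphi(\theta)=\max_{\theta\le r\le1/2}\frac{r(1-2r)}{1-r}.
\tag{1}
$$

Propositions 1 and 2 give the precise statements. The separation therefore survives, and the horizon term begins to depend on $K$ slightly below one half, where $\kappa\varphi(\theta)=1/8$. We also find the optimal adaptiveness under a strong preference. A simple algorithm attains the optimal order for every $\theta\ge1/2$, and it tracks a strong preference that drifts.

**Related Literature** This feedback model is known as bandit multiclass prediction [2]. Its two extreme cases have been studied closely.

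With no assumption on the experts ($\theta=0$), EXP4 has regret $O(\sqrt{KT\ln N})$ [3]. Erez et al. [4] proved that the minimax regret is $\min\{N+\sqrt T,\sqrt{KT\ln N}\}$ up to logarithmic factors. For large ensembles, this rules out bounds in which $K$ enters only additively. With a perfect expert ($\theta=1$), Filmus et al. [5] showed that the optimal number of mistakes is $\Theta(K\log_KN)$. Their bound has a further term of order $K$ for each time the feedback contradicts the best expert, so it grows linearly in $T$ under persistent noise.

A strong preference is a multiclass form of the Massart noise condition [6], which Ben-David et al. [7] studied online for two outputs. A separation between $K$ and the accuracy is known in the PAC model, where exploration incurs no regret [8]. We know of no earlier determination of the regret for $0<\theta<1$ with many outputs.

Several of our tools are borrowed. Lemma 1 is the information-theoretic argument of Russo and Van Roy [9], combined with minimax duality as in [10] and written in the offset form of [11]. Lemma 2 uses fresh random advice, as in [12], with a likelihood truncation familiar from channel resolvability [13]. The default model of Section 3.3 adapts the hard instance of [4]. The main new work is to solve the resulting one-iteration problem for every $\theta$.

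Section 2 gives the setting and an algorithm. Section 3 reduces the analysis to one iteration. Section 4 derives and compares the formulas, and Section 5 concludes. Longer proofs are in the Appendix.

## 2 | ENSEMBLE LEARNING WITH MORE EXPERTS THAN OUTPUTS

**Assumption 1.** At iteration $t=1,\dots,T$, the environment chooses advice $x_t(1),\dots,x_t(N)\in\{1,\dots,K\}$ and a distribution $P_t$ on the outputs. These choices may be random and may depend on all earlier iterations. The algorithm sees $x_t$ and makes a possibly random prediction $\lambda_t$. The concept $y_t$ is drawn from $P_t$ independently of $\lambda_t$. The algorithm observes only $s_t=\mathbf 1\{\lambda_t=y_t\}$.

The setting of [1] is the case $N=K$, $x_t(i)=i$, with $P_t$ constant.

### 2.1 | The Lead-or-Probe Algorithm

**Algorithm 1** Lead-or-Probe, with parameters $\eta\in(0,1]$ and $\sigma\in[0,1/2]$

Start with weights $W_i=1/N$. At each iteration:

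1. For every output $a$, let $w_a$ be the total weight of the experts advising $a$.
2. **Lead.** If $\max_aw_a>1/8$, predict a maximizer $\lambda$. Multiply the weights of the experts advising $\lambda$ by $e^{\eta}$ after a success and by $e^{-\eta}$ after an error. Normalize the total weight to 1.
3. **Probe.** Otherwise, draw $\lambda$ among the outputs with $w_\lambda>0$, with probability proportional to $1/\ln\frac1{2w_\lambda}$. After a success, divide the weights of the experts advising $\lambda$ by $2w_\lambda$ and all other weights by $2(1-w_\lambda)$. After an error, change nothing.
4. Replace each $W_i$ by $(1-\sigma)W_i+\sigma/N$.

Step 2 is a Winnow-type update [14]. Step 4 is the fixed-share update [15] and is needed only under drift.

### 2.2 | Problem Formulation

**Assumption 2.** There is an expert $\alpha$, fixed in advance, such that $P_t(x_t(\alpha))\ge\theta$ for all $t$. The algorithm knows $\theta$ and $T$, but not $\alpha$.

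The preference is *strong* if $\theta>1/2$ and *weak* otherwise. Call iteration $t$ a *deviation* if $\lambda_t\ne x_t(\alpha)$. Below, minima are over all algorithms and maxima are over all environments satisfying both assumptions.

**Problem 1.** (*optimal adaptiveness*) For a strong preference, evaluate
$$t_A=\sup_T\ \min\ \max\ \mathbb E\sum_{t=1}^T\mathbf 1\{\lambda_t\ne x_t(\alpha)\}.$$

*Remark 1.* In [1], adaptiveness is the time to reach $\alpha$ once. When many experts share an output, a single agreement with $\alpha$ means little, so we count all deviations, including later relapses.

**Problem 2.** (*optimal regret*) For every $\theta$, evaluate
$$R_T=\min\ \max\ \mathbb E\sum_{t=1}^T\big(\mathbf 1\{x_t(\alpha)=y_t\}-s_t\big).$$

We write $o_K(1)$ for a quantity that tends to zero as $K\to\infty$, uniformly in all other parameters. Statements containing it are made for sufficiently large $K$. We write $o_N(1)$ for a quantity that tends to zero as $N\to\infty$ with $K$ and $\theta$ fixed.

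## 3 | ONE-ITERATION MODELS

A *model* is a joint law of two outputs $(X,Y)$ such that $m_a:=\mathbb P(Y=a\mid X=a)\ge\theta$ whenever $\mathbb P(X=a)>0$. Here $X$ represents the advice of $\alpha$ and $Y$ represents the concept. Define
$$w_a=\mathbb P(X=a),\qquad p_a=\mathbb P(Y=a),\qquad \rho=\sum_aw_am_a\ge\theta,\qquad \Delta_a=\rho-p_a .$$
The *cost* $c_a$ of predicting $a$ is $1-w_a$ in Problem 1 and $\Delta_a$ in Problem 2. The information gained is
$$I_a=I\big(X;\mathbf 1\{Y=a\}\big)=\sum_bw_b\,\mathrm{kl}\big(\mathbb P(Y=a\mid X=b),\,p_a\big)\le\ln2,$$
where $\mathrm{kl}(m,p)=\int_p^m\frac{m-x}{x(1-x)}\,dx$ is the binary relative entropy. We use the standard bounds
$$\mathrm{kl}(m,p)\ge2(m-p)^2,\qquad \mathrm{kl}(m,p)\ge\frac{(m-p)^2}{2m}\ \ (m>p),\qquad \mathrm{kl}(m,p)\ge m\ln\frac mp-m. \tag{2}$$

### 3.1 | From One Iteration to Many

**Lemma 1.** Let $\eta>0$. If every model has an output $a$ with $c_a\le d+I_a/\eta$, then some algorithm has expected total cost at most $dT+(\ln N)/\eta$ in every environment.

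*Proof.* Each permitted $P_t$ is a mixture of the $K$ distributions that put mass $\theta$ on $x_t(\alpha)$ and the remaining mass on a single output. Both players therefore mix finitely many deterministic strategies. By the minimax theorem, it suffices to answer one known mixture of environments.

Conditionally on the algorithm's observations up to and including $x_t$, the law of $(x_t(\alpha),y_t)$ is a model. Predict the output that the hypothesis provides. Given these observations, $x_t(\alpha)$ is a function of $\alpha$, so $I_{\lambda_t}$ is at most the conditional information between $\alpha$ and $s_t$. The chain rule gives $\mathbb E\sum_tI_{\lambda_t}\le\ln N$. □

For the converse, a *schedule* chooses a model $\mu_t$ as a function of $\lambda_1,\dots,\lambda_{t-1}$. It defines an environment as follows. The expert $\alpha$ is uniform. The values $x_t(i)$ are drawn independently from the law of $X$ under $\mu_t$. The distribution $P_t$ is the law of $Y$ given $X=x_t(\alpha)$.

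**Lemma 2.** Fix $K$, $M\ge1$ and $\zeta\in(0,1/3)$, and put $J=(1-3\zeta)\ln N$. Let $N\to\infty$ with $\ln T=o(\ln N)$. Suppose that all nonzero values of $p_a$ and $1-p_a$ in the scheduled models are at least $1/M$. Suppose also that $\sum_tI_{\lambda_t}(\mu_t)\le J$ for every sequence of predictions. Then, uniformly over algorithms, the expected total cost is
$$\mathbb E\sum_tc_{\lambda_t}(\mu_t)+o_N(1).$$

*Proof.* See Appendix A.1. □

To stop spending information, a schedule can switch to the *idle model* $X=Y=1$, which has $I_a=0$ and $c_a\ge0$ for every $a$.

### 3.2 | Models That Reveal Little

For a set $U$ of outputs, let $v(U)=\sum_{a\in U}w_a$ and $z(U)=\sum_{a\in U}w_am_a$. Note that $z(U)\ge\theta v(U)$.

**Lemma 3.** For every set $U$ and output $a$, with $v=v(U)$,
$$|\mathbb P(X\in U,Y=a)-vp_a|\le\sqrt{v(1-v)I_a/2}.$$

*Proof.* The left side is the absolute covariance of $\mathbf 1\{X\in U\}$ and $\mathbb P(Y=a\mid X)$. By (2), the second variable has variance at most $I_a/2$. Apply Cauchy–Schwarz. □

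Let $\Gamma=K/\ln^3K$. Call $a$ *hidden* if $w_a>0$ and $m_a>\Gamma p_a$. Call $a$ *frequent* if $p_a>0.45$. At most two outputs are frequent.

**Lemma 4.** Suppose that $I_a\le\iota$ for all $a$.

(a) The set $U$ of hidden outputs satisfies $z(U)\le(1+o_K(1))\kappa\iota$.

(b) If $\theta\ge0.49$, the set $U$ of outputs that are not frequent satisfies the same bound.

(c) If $\theta\ge0.49$ and two outputs are frequent, the set in (b) satisfies $v(U)\le14\iota$.

*Proof.* (a) By (2), a hidden output has $w_am_a(\ln\Gamma-1)\le w_a\,\mathrm{kl}(m_a,p_a)\le\iota$. Sum over at most $K$ outputs.

(b) An output with $w_a>0$ that is not hidden has $p_a\ge0.49/\Gamma$, so there are at most $3\Gamma$ of them. If such an output is not frequent, then $2(0.04)^2w_a\le\iota$. These outputs add $O(\Gamma\iota)=o_K(1)\kappa\iota$ to the bound in (a).

(c) Let the frequent outputs be 1 and 2. Then $\mathbb P(X\in U,Y\in\{1,2\})\le0.51v$, whereas $v(p_1+p_2)\ge0.9v$. Lemma 3 gives $0.39v\le\sqrt{2v\iota}$. □

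### 3.3 | Three Extremal Models

Put $k=K-1$, and call the outputs $1,\dots,k$ *ordinary*.

**Coin model.** Here $X$ is uniform on $\{1,2\}$. The concept $Y$ equals $X$ with probability $(1+g)/2\ge\theta$, where $0<g<1$, and is the other element of $\{1,2\}$ otherwise. The integral formula for $\mathrm{kl}$ gives, for all $a$,
$$\Delta_a\ge\frac g2,\qquad 1-w_a\ge\frac12,\qquad I_a\le\frac{g^2}{2(1-g^2)}. \tag{3}$$

**Decoy model** ($\theta>1/2$). Here $X=K$ with probability $w\le1/2$, and otherwise $X$ is a uniform ordinary output. With probability $\theta$, $Y=X$. Otherwise $Y=K$ if $X$ is ordinary, and $Y$ is a uniform ordinary output if $X=K$.

The probability of $Y=K$ given $X$ is $\theta$ or $1-\theta$. For $\gamma<1$, the integral formula gives
$$\Delta_K=(1-w)\gamma,\qquad I_K\le\frac{2w(1-w)\gamma^2}{1-\gamma^2}. \tag{4}$$
If $w=0$, then $I_K=0$ for every $\gamma$.

For ordinary $b$, replacing $p_b$ by $1/k$ can only increase the sum defining $I_b$. We have $\mathrm{kl}(\theta,1/k)\le\theta\ln k$, and $\mathrm{kl}(u,1/k)\le1/(k-1)$ for $u\le1/k$. Hence
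$$\Delta_b\ge\theta-\frac1k,\qquad 1-w_b\ge1-\frac1k,\qquad I_b\le\frac{(1-w)\theta\ln k}{k}+\frac1{k-1}. \tag{5}$$

**Default model** ($\theta\le r<1/2$). Here $X$ is a uniform ordinary output with probability $\varepsilon$, and $X=K$ otherwise. With probability $r$, independently of $X$, $Y=K$. Otherwise $Y=X$ if $X$ is ordinary, and $Y$ is a uniform ordinary output if $X=K$.

Then $p_K=r$, and $p_b=(1-r)/k$ for ordinary $b$. Direct computation gives
$$\Delta_K=\varepsilon(1-2r),\qquad I_K=0,\qquad \Delta_b=\Delta_K+r-\frac{1-r}k,\qquad I_b=\varepsilon I_*, \tag{6}$$
where
$$I_*=\frac1k\,\mathrm{kl}(1-r,p_b)+\frac{k-1}k\,\mathrm{kl}(0,p_b)\le\frac{(1-r)\ln k+1}{k}.$$

In the last model, predicting $K$ incurs regret and reveals nothing, even though most experts advise $K$. Inequality (7) below shows that a strong preference makes this impossible.

## 4 | ADAPTIVENESS AND REGRET ANALYSIS

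### 4.1 | Strong Preference

**Proposition 1.** Let $\theta>1/2$, and put
$$A_1=\max\left\{\frac\kappa\theta+\frac1{2\gamma^2},\ \frac1{\gamma^2}\right\},\qquad A_2=\max\left\{\kappa+\frac1{2\gamma},\ \frac1\gamma\right\}.$$
For every $N$,
$$t_A\le(1+o_K(1))A_1\ln N,\qquad \sup_TR_T\le(1+o_K(1))A_2\ln N.$$
Both inequalities hold in reverse with the factor $1-o_K(1)-o_N(1)$.

*Proof.* **Upper bounds.** In any model, consider an output with $0<w_a<1$, and let $q=\mathbb P(Y=a\mid X\ne a)$. Then $1-2q\ge\gamma$, and
$$\Delta_a=\mathbb P(X\ne a,Y=X)-\mathbb P(X\ne a,Y=a)\le(1-w_a)(1-2q).$$
Lemma 3 with $U=\{a\}$ gives $I_a\ge2w_a(1-w_a)(m_a-q)^2$. Also $m_a-q\ge\frac12(\gamma+1-2q)\ge\sqrt{\gamma(1-2q)}$. Therefore
$$I_a\ge2\gamma^2w_a(1-w_a),\qquad I_a\ge2\gamma w_a\Delta_a. \tag{7}$$
Both bounds are trivial if $w_a\in\{0,1\}$.

For Problem 1, suppose that $I_a<\eta(1-w_a)$ for all $a$. By (7), every $w_a$ is below $\eta/(2\gamma^2)$. If two outputs are frequent, Lemma 4(c) gives $1\le\eta/\gamma^2+14\eta$. Otherwise Lemma 4(b) gives $1\le\eta/(2\gamma^2)+(1+o_K(1))\kappa\eta/\theta$. In both cases $1/\eta\le(1+o_K(1))A_1$.

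For Problem 2, suppose that $I_a<\eta\Delta_a$ for all $a$. Then $p_a<\rho$, $I_a\le\eta\rho$ and $w_a<\eta/(2\gamma)$. If two outputs are frequent, then $1\le\eta/\gamma+14\eta$. Otherwise choose $j$ so that no other output is frequent. Lemmas 3 and 4(b) give
$$\rho\le w_jp_j+\sqrt{w_jI_j/2}+(1+o_K(1))\kappa\eta\rho\le\eta\rho\left(\frac1{2\gamma}+\frac1{\sqrt{2\gamma}}+(1+o_K(1))\kappa\right),$$
where we used $\rho\ge1/2$. Since $(2\gamma)^{-1/2}\le\sqrt{A_2}$ and $A_2\ge\kappa$, both cases give $1/\eta\le(1+o_K(1))A_2$.

Thus, once $1/\eta$ exceeds the respective bound, every model has an output with $c_a\le I_a/\eta$. Apply Lemma 1 with $d=0$.

**Lower bounds.** Set
$$(h,\kappa_*)=\left(\frac{1-\gamma^2}{2\gamma^2},\frac\kappa\theta\right)\text{ in Problem 1},\qquad (h,\kappa_*)=\left(\frac{1-\gamma^2}{2\gamma},\kappa\right)\text{ in Problem 2}.$$
If $h>\kappa_*$, take the coin model with $g=\gamma$. By (3), $c_a\ge2hI_a$ for all $a$. If $h\le\kappa_*$, take the decoy model with $w=h/(h+\kappa_*)$. By (4) and (5), $c_a\ge(1-o_K(1))(h+\kappa_*)I_a$ for all $a$.

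The number $h$ is within $1/2$ of $1/(2\gamma^2)$ or $1/(2\gamma)$, respectively. So in Problem $i$ we have a model with $c_a\ge\Lambda I_a$ for all $a$, where $\Lambda=(1-o_K(1))A_i$. Its smallest cost $c_{\min}$ is positive.

Take $T=\lceil\Lambda J/c_{\min}\rceil$. Use this model until the information spent exceeds $J-1$, and use the idle model afterwards. Whether or not the switch occurs, the costs sum to at least $\Lambda(J-1)$. Apply Lemma 2 and let $\zeta\to0$. □

### 4.2 | Weak Preference

**Proposition 2.** Let $\theta\le1/2$ and $\Psi=\max\{1/8,\kappa\varphi(\theta)\}$. For all $N$ and $T$,
$$R_T\le(2+o_K(1))\sqrt{\Psi T\ln N}+K\ln N. \tag{8}$$
If $N\to\infty$ with $\ln T=o(\ln N)$ and $\ln N=o(T)$, then
$$R_T\ge(2-o_K(1)-o_N(1))\sqrt{\Psi T\ln N}. \tag{9}$$

*Proof.* See Appendices A.2 and A.3. □

*Remark 2.* Some condition on $N$ is necessary in (9), because regret $O(N\ln(NT)+\sqrt{T\ln N})$ is attainable without any preference [4].

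### 4.3 | Adaptiveness and Consistency of Lead-or-Probe

The algorithms behind Propositions 1 and 2 come from the minimax theorem. For $\theta\ge1/2$, Algorithm 1 attains the same orders for every $K\ge2$, using $O(N+K)$ operations per iteration.

**Proposition 3.**

(a) Let $\theta>1/2$, $\eta=\gamma/2$ and $\sigma=0$. Over any horizon, Algorithm 1 has at most $32(\kappa+\gamma^{-2})\ln N$ expected deviations and regret at most $32(\kappa+\gamma^{-1})\ln N$.

(b) Let $\sigma>0$ instead, and suppose only that Assumption 2 holds on a given interval of $n$ iterations. Whatever happened earlier, the bounds in (a) hold on that interval with $\ln N$ replaced by $\ln(N/\sigma)+2\sigma n$.

(c) Let $\theta\ge1/2$, $T\ge\ln N$, $\eta=\sqrt{(\ln N)/T}$ and $\sigma=0$. The regret is at most $32\kappa\ln N+16\sqrt{T\ln N}$.

*Proof.* See Appendix A.4. □

*Remark 3.* Part (b) gives a balance of the kind studied in [1]. Adapting to a new preferred expert costs $O((\kappa+\gamma^{-2})\ln(N/\sigma))$ deviations. While the preference stays fixed, the long-run rate of deviations is $O((\kappa+\gamma^{-2})\sigma)$.

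### 4.4 | Comparisons among the Regimes

Let $R_T^{\rm full}$ be the minimax regret when $y_t$ is revealed after each prediction.

**Corollary 1.** Let $\theta\le1/2$. Under the conditions of (9),
$$\frac{R_T}{R_T^{\rm full}}=(1+o_K(1)+o_N(1))\max\left\{1,\sqrt{8\kappa\varphi(\theta)}\right\}.$$
For $\theta=\frac12-x\frac{\ln K}{K}$ with $x\ge0$ fixed, the maximum tends to $\max\{1,4\sqrt x\}$ as $K\to\infty$.

*Proof.* With full feedback and losses in $[0,1]$, exponential weights has regret at most $\sqrt{(T/2)\ln N}$ [16, Theorem 2.2]. The coin schedule in Appendix A.3 gives a matching lower bound. It applies to full feedback because predicting outside $\{1,2\}$ is then useless, and for predictions inside $\{1,2\}$ the bit $s_t$ determines $y_t$. Now use Proposition 2. For the last claim, $\kappa\varphi(\theta)\to2x$. □

The restricted feedback thus starts to affect the leading term at $x=1/16$.

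The function $r(1-2r)/(1-r)$ increases up to $\theta_0=1-1/\sqrt2$, where it equals $(\sqrt2-1)^2$, and then decreases. Hence $\varphi(\theta)=\theta(1-2\theta)/(1-\theta)$ on $[\theta_0,1/2]$. For all $\theta\le\theta_0$, the leading term of the regret is
$$2(\sqrt2-1)\sqrt{\frac{KT\ln N}{\ln K}}.$$
So a guarantee that some expert is right with probability $0.29$ is, to leading order, worth no more than having no guarantee. At $\theta=0$, this formula sharpens the bounds of [4] for large ensembles. At $\theta=1$, Proposition 1 recovers the rate $K\log_KN$ of [5].

## 5 | CONCLUSION AND FUTURE WORK

A strong preference keeps the cost of many outputs separate from the cost of noise, even for large ensembles with changing advice. For long horizons the assumption can be relaxed by about $\ln K/(16K)$ at no leading-order cost, and by no more. Three simple models account for the whole range of $\theta$.

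The constants are asymptotic, and our error terms decay only logarithmically in $K$. Their exact values for small $K$ remain open. The schedule for the default model reacts to past predictions, so the constant may be smaller for environments that cannot react. It would also be useful to attain (1) with a simple algorithm that does not know $\theta$.

## APPENDIX

## A PROOFS OF LEMMA 2 AND PROPOSITIONS 2 AND 3

### A.1 Proof for Lemma 2

By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $\mathbb P_0$ be the law under which the advice is generated as before, but $y_t$ is drawn from the $Y$-marginal of $\mu_t$ independently of $x_t$. Given $\alpha=i$, the observations through iteration $t$ have density
$$L_i(t)=\prod_{u\le t}\frac{\mu_u\big(\mathbf 1\{Y=\lambda_u\}=s_u\mid X=x_u(i)\big)}{\mu_u\big(\mathbf 1\{Y=\lambda_u\}=s_u\big)}$$
with respect to $\mathbb P_0$. Each factor is at most $M$. Let $\tau_i$ be the first $t$ with $L_i(t)>N^{1-\zeta}$, and put $\tau=\tau_\alpha$.

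**Step 1: until $\tau$, seeing the advice barely helps.** Let $G_i\in[0,1]$ be determined by the observations before iteration $t$, with $G_i=0$ unless $t\le\tau_i$. Let $f(b)\in[-1,1]$ be determined by those observations and $x_t$, so that $f$ may depend on $\lambda_t$. With $w$ the $X$-marginal of $\mu_t$, we claim that
$$\Big|\mathbb E\Big[G_\alpha\Big(f(x_t(\alpha))-\sum_bw_bf(b)\Big)\Big]\Big|\le\sqrt{KN^{-\zeta}}. \tag{A1}$$

Put $u_i=G_iL_i(t-1)/N$. Then $u_i\le N^{-\zeta}$ and $\mathbb E_0\sum_iu_i\le1$. The expectation in (A1) equals $\mathbb E_0\sum_bf(b)D_b$, where
$$D_b=\sum_iu_i\big(\mathbf 1\{x_t(i)=b\}-w_b\big).$$
Given the past, the advice is independent across experts, so $\mathbb E_0\sum_bD_b^2\le\mathbb E_0\sum_iu_i^2\le N^{-\zeta}$. Cauchy–Schwarz proves (A1).

**Step 2: $\tau\le T$ is unlikely.** Choose $0<\beta\le\zeta/4$ with $(1+\beta)M^\beta\le1+\zeta$. For $0\le\ell\le M$,
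$$\ell^{1+\beta}-1-(1+\beta)(\ell-1)\le\beta(1+\zeta)(\ell\ln\ell-\ell+1). \tag{A2}$$
Indeed, both sides and their first derivatives vanish at 1, and their second derivatives are ordered on $(0,M]$.

Define
$$Z_t=L_\alpha(t)^\beta\exp\Big(-\beta(1+\zeta)\sum_{u\le t}I_{\lambda_u}(\mu_u)\Big).$$
Given $\alpha$, the past and $x_t$, the mean of $Z_t$ has the form $Z_{t-1}\psi(x_t(\alpha))$. Here $\psi$ depends only on $\mu_t$ and $\lambda_t$, and $0\le\psi\le M^\beta\le2$.

Under the product of the marginals of $X$ and $\mathbf 1\{Y=\lambda_t\}$, the one-iteration likelihood ratio $\ell$ has mean 1, and $\ell\ln\ell$ has mean $I_{\lambda_t}$. By (A2), $\ell^{1+\beta}$ has mean at most $1+\beta(1+\zeta)I_{\lambda_t}$. This gives $\sum_bw_b\psi(b)\le1$.

Apply (A1) with $G_\alpha=N^{-\beta}Z_{t-1}\mathbf 1\{t\le\tau\}$ and $f=\psi/2$, and sum over $t$:
$$\mathbb EZ_{T\wedge\tau}\le1+2TN^\beta\sqrt{KN^{-\zeta}}=1+o_N(1).$$
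On the event $\tau\le T$ we have $Z_\tau\ge N^{\beta\zeta}$, because $(1+\zeta)(1-3\zeta)\le1-2\zeta$. Markov's inequality gives $T\,\mathbb P(\tau\le T)=o_N(1)$.

**Step 3: costs.** Apply (A1) with $G_i=\mathbf 1\{t\le\tau_i\}$. In Problem 1 take $f(b)=\mathbf 1\{b\ne\lambda_t\}$. In Problem 2 take $f(b)=m_b-\mu_t(Y=\lambda_t\mid X=b)$. In each case $f(x_t(\alpha))$ is the conditional expected cost of the iteration, and $\sum_bw_bf(b)=c_{\lambda_t}(\mu_t)$. The total error is at most $T\sqrt{KN^{-\zeta}}+2T\,\mathbb P(\tau\le T)=o_N(1)$. □

### A.2 Proof for the Upper Bound in Proposition 2

We show that for $0<\eta\le1/K$, every model satisfies
$$d:=\min_a(\Delta_a-I_a/\eta)\le(1+o_K(1))\Psi\eta. \tag{A3}$$
Lemma 1 with $\eta=\min\{1/K,\sqrt{\ln N/(\Psi T)}\}$ then gives (8).

Assume $d>0$. Then $d\le\rho$, and $I_a\le\eta\Delta_a\le\eta\rho$ for all $a$. Put $\delta=1-2\theta$ and choose a set $U$ as follows.

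- **Case 1:** $\delta\ge0.02/\ln K$. Let $U$ be the set of hidden outputs.
- **Case 2:** $\delta<0.02/\ln K$, so that $\theta\ge0.49$. Let $U$ be the set of outputs that are not frequent.

Write $v=v(U)$, $z=z(U)$ and $H=\{a\notin U:w_a>0\}$. In both cases, Lemma 4 gives
$$z\le\kappa_1\eta\rho,\qquad\text{where }\kappa_1=(1+o_K(1))\kappa. \tag{A4}$$

**Step 1: splitting the regret.** Define
$$F=z-v\rho,\qquad g_a=\eta\min\left\{\frac{m_a}2,\frac{1-w_a}8\right\},\qquad G=\sum_{a\in H}g_a.$$
The second bound in (2), together with Lemma 3 for the set $\{a\}$, gives $w_a(m_a-p_a)\le2\sqrt{g_aw_aI_a/\eta}$. Since $\sum_aw_a(m_a-\rho)=0$,
$$\sum_{a\in H}w_a\Delta_a=F+\sum_{a\in H}w_a(m_a-p_a)\le F+\sum_{a\in H}2\sqrt{g_aw_aI_a/\eta}.$$
We use this twice: first with $2\sqrt{xy}\le x+y$, and then with $2\sqrt{xy}\le2x+y/2$ and $I_a/\eta\le\Delta_a$. The results are
$$(1-v)d\le F+G,\qquad \sum_{a\in H}w_a\Delta_a\le2F+4G. \tag{A5}$$

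In Case 1, $\sum_{a\in H}m_a\le\Gamma\sum_ap_a=\Gamma$. The formulas for $\varphi$ in Section 4.4 give $\varphi(\theta)\ge\delta/6$. Therefore
$$G\le\eta\Gamma/2=o_K(1)\Psi\eta\qquad\text{in Case 1}. \tag{A6}$$

**Step 2: we may assume that $v$ is small.** In Case 2, $v\le z/\theta\le3\kappa_1\eta$. In Case 1, suppose that $v>3\kappa_1\eta$. Then (A4) gives $F\le-v\rho/2\le-vd/2$. By (A5), $d\le2G$, and (A3) follows from (A6).

So assume $v\le3\kappa_1\eta=o_K(1)$. Then $H$ is nonempty. Write $F_+=\max\{F,0\}$. By (A5), some $j\in H$ satisfies $\Delta_j\le5(F_++G)$.

**Step 3: bounding $F$.** The events $\{X\in U,Y=X\}$ and $\{X\in U,Y=j\}$ are disjoint. Lemma 3 therefore gives
$$z\le v(1-p_j)+\sqrt{vI_j/2}\le v(1-\rho)+e, \tag{A7}$$
where
$$e=v\Delta_j+\sqrt{v\eta\Delta_j/2}\le\sqrt v\,(2\Delta_j+\eta)=o_K(1)(F_++G+\eta).$$
Consequently $F\le v(1-2\rho)+e\le v\delta+e$. In particular, $F\le e$ if $\rho\ge1/2$. If $\rho<1/2$, then (A4), (A7) and $\rho\ge\theta$ give
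$$F=\frac{1-2\rho}{1-\rho}\,z+\frac{\rho}{1-\rho}\big(z-v(1-\rho)\big)\le\kappa_1\eta\,\varphi(\theta)+e.$$
In all cases $F_+\le F_0+e$, where $F_0=\min\{\kappa_1\eta\varphi(\theta),v\delta\}$. Absorbing $e$ and using (A5), we obtain
$$d\le(1+o_K(1))(F_0+G)+o_K(1)\eta. \tag{A8}$$

**Step 4: only one of $F_0$ and $G$ matters.** In Case 1, (A6) and (A8) prove (A3). In Case 2, every member of $H$ is frequent, so there are two possibilities.

- If $|H|=1$, then $G\le\eta v/8=o_K(1)\eta$, while $F_0\le\kappa_1\eta\varphi(\theta)$.
- If $|H|=2$, then $G\le\eta(1+v)/8$. Lemma 4(c) gives $v\le14\eta$, so $F_0\le14\eta\delta=o_K(1)\eta$.

Since $\Psi=\max\{1/8,\kappa\varphi(\theta)\}$, each possibility gives (A3). □

### A.3 Proof for the Lower Bound in Proposition 2

Fix $\zeta$, and let $J$ be as in Lemma 2. We give one schedule for each term in $\Psi$. In the coin and default models the values $p_a$ do not depend on $g$ or $\varepsilon$, so the condition involving $M$ holds.

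**Coin schedule.** Use the coin model throughout, with $g^2/(1-g^2)=2J/T$. By (3), the information spent is at most $J$. The costs sum to at least $gT/2=(1-o_N(1))\,2\sqrt{JT/8}$.

**Default schedule.** Since $\varphi(1/2)=0$, assume $\theta<1/2$. Take $r=\max\{\theta,\theta_0\}$, and put
$$C_1=1-2r,\qquad C_2=\frac{r-(1-r)/k}{I_*}.$$
The bound on $I_*$ gives $C_1C_2\ge(1-o_K(1))\kappa\varphi(\theta)$. By (6), every output satisfies
$$\Delta_a=C_1\varepsilon+C_2I_a/\varepsilon.$$

Let $n_t=T-t+1$ and $J_t=J-\sum_{u<t}I_{\lambda_u}(\mu_u)$ be the time and information remaining. While $n_t\ge\zeta T$ and $J_t\ge\zeta J$, use the default model with
$$\varepsilon_t=\sqrt{\frac{C_2J_t}{C_1n_t}},$$
and afterwards use the idle model. For large $N$ we have $\varepsilon_t<1$, because $\ln N=o(T)$. The total information stays below $J$, because one iteration spends at most $\ln2<\zeta J$.

Put $\Phi_t=2\sqrt{C_1C_2n_tJ_t}$. Before the switch,
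$$\Delta_{\lambda_t}=\frac{\Phi_tq_t}2,\qquad \Phi_{t+1}\ge\Phi_t\sqrt{1-q_t},\qquad\text{where } q_t=\frac1{n_t}+\frac{I_{\lambda_t}}{J_t}.$$
Since $q_t=o_N(1)$ uniformly, $\Delta_{\lambda_t}\ge(1-o_N(1))(\Phi_t-\Phi_{t+1})$. At the switch, $\Phi_t\le\sqrt\zeta\,\Phi_1$. For every sequence of predictions, the costs therefore sum to at least
$$(1-o_N(1))(1-\sqrt\zeta)\,2\sqrt{C_1C_2TJ}.$$

Apply Lemma 2 to both schedules and let $\zeta\to0$. This proves (9). □

### A.4 Proof for Proposition 3

Call the conditional expected increase of $\ln W_\alpha$ in Step 2 or Step 3 of Algorithm 1 the *gain*. Write $a^*=x_t(\alpha)$ and $P=P_t$, so that $P(a^*)\ge\theta\ge1/2$.

**Probe iterations.** Put $\ell_a=\ln\frac1{2w_a}\ge\ln4$ and $Z=\sum_a1/\ell_a$. At most $2\sqrt K$ outputs have $2w_a\ge K^{-1/2}$, and each other output contributes at most $2/\ln K$ to $Z$. Hence $Z\le2\sqrt K+2\kappa\le4\kappa$.

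A success at $a^*$ raises $\ln W_\alpha$ by $\ell_{a^*}$. A success elsewhere lowers it by at most $\ln2$. The gain is therefore at least
$$\frac1Z\left(P(a^*)-(1-P(a^*))\frac{\ln2}{\ln4}\right)\ge\frac1{16\kappa}.$$
Each probe iteration adds at most 1 to the regret and to the number of deviations.

**Lead iterations.** Put $w=w_\lambda>1/8$, $\xi=2s_t-1$ and $r=P(a^*)-P(\lambda)$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to a centered Bernoulli variable gives
$$\ln(1-w+we^{\eta\xi})\le w\eta\xi+w(1-w)\eta^2.$$
If $\lambda=a^*$, then $\mathbb E\xi\ge\gamma$, and the gain is at least $(1-w)\eta(\gamma-\eta)$. If $\lambda\ne a^*$, then $P(\lambda)\le1-P(a^*)$, so $-\mathbb E\xi\ge r\ge\gamma$. The gain is then at least $w\eta(r-\eta)$.

**Summing.** For $\eta=\gamma/2$, all gains are nonnegative, and a lead iteration that deviates gains at least $\gamma r/32\ge\gamma^2/32$. When $\sigma=0$, the expected sum of the gains is at most $\ln N$. This proves (a).

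When $\sigma>0$, the interval starts with $W_\alpha\ge\sigma/N$. Step 4 lowers $\ln W_\alpha$ by at most $-\ln(1-\sigma)\le2\sigma$ per iteration. This proves (b).

For general $\eta$, each lead iteration gains at least $\eta r/8-\eta^2$, with $r\ge0$. With the choice of $\eta$ in (c),
$$\frac{\mathbb E[\text{number of probes}]}{16\kappa}+\frac\eta8\,\mathbb E[\text{regret in lead iterations}]\le\ln N+\eta^2T=2\ln N.$$
Both terms on the left are nonnegative, and (c) follows. □

## References

1. Young C, Yao N, Zhang F. Adaptiveness and consistency of a class of online ensemble learning algorithms. *International Journal of Robust and Nonlinear Control* 2021.
2. Kakade SM, Shalev-Shwartz S, Tewari A. Efficient bandit algorithms for online multiclass prediction. In: ICML; 2008.
3. Auer P, Cesa-Bianchi N, Freund Y, Schapire RE. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 2002; 32(1): 48–77.
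4. Erez L, Cohen A, Koren T, Mansour Y, Moran S. The real price of bandit information in multiclass classification. arXiv:2405.10027; 2024.
5. Filmus Y, Hanneke S, Mehalel I, Moran S. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453; 2024.
6. Massart P, Nédélec É. Risk bounds for statistical learning. *Annals of Statistics* 2006; 34(5): 2326–2366.
7. Ben-David S, Pál D, Shalev-Shwartz S. Agnostic online learning. In: COLT; 2009.
8. Erez L, Cohen A, Koren T, Mansour Y, Moran S. Fast rates for bandit PAC multiclass classification. arXiv:2406.12406; 2024.
9. Russo D, Van Roy B. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 2016; 17(68): 1–30.
10. Lattimore T, Szepesvári C. An information-theoretic approach to minimax regret in partial monitoring. In: COLT; 2019.
11. Foster DJ, Kakade SM, Qian J, Rakhlin A. The statistical complexity of interactive decision making. arXiv:2112.13487; 2021.
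12. Chase Z, Ito S, Mehalel I. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257; 2025.
13. Han TS, Verdú S. Approximation theory of output statistics. *IEEE Transactions on Information Theory* 1993; 39(3): 752–772.
14. Littlestone N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 1988; 2(4): 285–318.
15. Herbster M, Warmuth MK. Tracking the best expert. *Machine Learning* 1998; 32(2): 151–178.
16. Cesa-Bianchi N, Lugosi G. *Prediction, Learning, and Games*. Cambridge University Press; 2006.
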